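\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,stmaryrd}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\FO}{\ensuremath{\mathsf{FO}}}
\newcommand{\MSO}{\ensuremath{\mathsf{MSO}}}
\newcommand{\TOWER}{\ensuremath{\mathsf{TOWER}}}
\newcommand{\Ffour}{\ensuremath{\mathbf{F}_4}}
\newcommand{\tow}{\mathsf{tow}}
\newcommand{\wow}{\mathsf{wow}}
\newcommand{\kw}[1]{\mathsf{#1}}
\newcommand{\cell}{\mathsf{cell}}
\newcommand{\entry}{\mathsf{entry}}
\newcommand{\enc}{\mathsf{enc}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\triple}[3]{\{#1\}\;#2\;\{#3\}}

\title{Polyregular Model Checking Beyond Tower}
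\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the complexity of verifying polyregular functions, given as
string-to-string interpretations, against specifications in monadic
second-order logic (\MSO). The problem lies outside \TOWER. It is complete for
the class obtained by applying the tower function twice, already for
first-order interpretations of arity two and one fixed postcondition. The
weakest preconditions of a fixed regular language have \MSO{} definitions of
polynomial size if its syntactic monoid is solvable, and need non-elementary
size in the worst case otherwise. For programs with nested for-loops that can
both reset booleans and sort tuples of positions with user-defined comparators,
verification is complete for the fast-growing class \Ffour.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A Hoare triple $\triple{\varphi}{f}{\psi}$ for a string-to-string function $f$
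is valid if $f(w)$ satisfies $\psi$ whenever $w$ satisfies $\varphi$. When $f$
is \emph{polyregular} and the two conditions are regular, validity is
decidable, because pre-images of regular languages under $f$ are effectively
regular \cite[Theorem~1.7]{Boj18}. In this paper, we ask how much this decision
costs. The satisfiability problems of first-order logic (\FO) and of \MSO{} on
words are both \TOWER-complete \cite{Sto74,Sch16}, so one would expect the
answer to be \TOWER{} as well. We show that this expectation fails for the
logical presentation of polyregular functions.

\paragraph{Verification by pullback.} Lopez and Stefa\'nski \cite{LS25} gave a
verification procedure for the first-order case. They compile a Python-like
\emph{for-program} into an \emph{\FO-interpretation}, which describes the output
by selecting tuples of input positions and sorting them. The postcondition is
then \emph{pulled back} to the input, by replacing each of its variables with a
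tuple of variables. The result is a small formula that can be passed to a
solver. To stay within first-order logic, their programs may never reset a
boolean to false. They propose lifting this restriction by moving to \MSO{} and
its solver MONA, and they observe that the existing proof of regularity
preservation comes without complexity bounds.

\paragraph{Regular postconditions.} The pullback does not extend to \MSO, since
a set of output positions is a set of \emph{tuples} of input positions.
Boja\'nczyk, Kiefer and Lhote \cite{BKL19} proved that \MSO-interpretations
nevertheless preserve regularity under pre-image, and are closed under
composition, by translating them into for-programs. Colcombet, Lhote and Ohlmann
\cite{CLO26} recently extended regularity preservation to \emph{set
interpretations}, whose outputs can be exponentially long. It is known that the
number of nested loops in such a translation cannot be bounded by a function of
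the length of the tuples \cite{Boj23,KNP23}. This does not exclude a different
construction that produces a small \MSO{} formula directly. To our knowledge,
no lower bound beyond \TOWER{} was known for the verification problem.

\paragraph{Classes above Tower.} In the hierarchy of Schmitz \cite{Sch16}, the
class $\TOWER=\mathbf{F}_3$ is followed by \Ffour, where the tower function is
iterated a number of times that depends on the input. Schmitz lists many
complete problems for the Ackermannian level and above, and remarks on the lack
of natural problems of intermediate complexity. We also use the finer classes
$\TOWER=\TOWER_1\subsetneq\TOWER_2\subsetneq\cdots\subsetneq\Ffour$, where
$\TOWER_s$ allows $s$ applications of the tower function.

\paragraph{Contributions.} We prove three results, none of which relies on a
complexity assumption.
\begin{enumerate}
\item Verifying interpretations against \MSO{} specifications is
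$\TOWER_2$-complete, already for \FO-interpretations on pairs of positions and
one fixed regular postcondition (Theorem~\ref{thm:interpretations}). Hence no
algorithm running in elementary time turns these triples into queries for an
\MSO{} solver.
\item For a fixed regular postcondition, pullbacks of polynomial size exist in
\MSO{} exactly when all groups in its syntactic monoid are solvable. In every
other case the worst-case size is non-elementary
(Theorem~\ref{thm:dichotomy}). It follows that composing two
\MSO-interpretations has a non-elementary cost in size.
\item We extend simple for-programs with resets and with loops that visit
tuples of positions in an order given by a comparator. With $s$ levels of
sorting inside comparators, verification is $\TOWER_{s+1}$-complete. Without a
bound on $s$, it is \Ffour-complete (Theorem~\ref{thm:programs}). For
first-order specifications, either extension alone stays in \TOWER.
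\end{enumerate}
All the upper bounds above \TOWER{} come from one combinatorial statement about
orders on a Cartesian product (Theorem~\ref{thm:product}). It also gives a
short proof, with explicit bounds, of the regularity preservation theorems of
\cite{BKL19,CLO26}.

\paragraph{Outline.} Section~\ref{sec:programs} presents the programming
language. Section~\ref{sec:polyregular} recalls interpretations and states the
theorems. We prove the lower bounds in Section~\ref{sec:lower} and the upper
bounds in Section~\ref{sec:upper}. Section~\ref{sec:conclusion} lists open
questions, and the appendix contains two lemmas on the design of the language.

\section{Sorting For Programs}
\label{sec:programs}

The loops of \cite{LS25} run forwards or backwards over a list. We add loops
that run over tuples of positions in an order chosen by the programmer.
Figure~\ref{fig:example} shows a variant of the inner squaring function (see
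\cite[Example~1.1]{KNP23}) written in this style.

\begin{figure}[h]
\begin{verbatim}
    def before(w, i, j, k, l):
        """ Compare the pairs (i,j) and (k,l) """
        for (m, c) in enumerate(w):
            if c == " " and (i < m <= k or k < m <= i):
                return i <= k
        return (j, i) <= (l, k)

    def repeatWords(w):
        for (i, j) in sorted(pairs(w), by=before):
            if w[j] == " ":
                yield w[i]
\end{verbatim}
\caption{A program that prints every word of its input, with its leading space,
as many times as there are spaces.}
\label{fig:example}
\end{figure}

\paragraph{Formal Syntax.} We build on \emph{simple} for-programs, in which all
position variables range over the input word. The statements $S$ and the tests
$C$ of a \emph{sorting for-program} are given by the following grammar, where
$b$ is a boolean variable, $a$ is a letter, and $\bar x,\bar x'$ are tuples of
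position variables of the same length.
\begin{align*}
S ::={}& \kw{skip}\mid \kw{print}\ a\mid b\leftarrow\kw{true}\mid
  b\leftarrow\kw{false}\mid S;S\mid \kw{if}\ C\ \kw{then}\ S\ \kw{else}\ S\\
 \mid{}& \kw{let}\ b=\kw{false}\ \kw{in}\ S\mid
  \kw{for}^{\rightarrow}\,x\ \kw{do}\ S\mid \kw{for}^{\leftarrow}\,x\ \kw{do}\ S\\
 \mid{}& \kw{for}\ \bar x\ \kw{sorted\ by}\ C(\bar x,\bar x')\ \kw{do}\ S\\
C ::={}& b\mid x\le y\mid x=_L a\mid \neg C\mid C\wedge C\mid \langle b:S\rangle
\end{align*}
We call $b\leftarrow\kw{false}$ a \emph{reset}, and we call the forward and
backward loops \emph{plain}.

\paragraph{Semantics.} The test $x=_La$ reads the letter at position $x$. The
test $\langle b:S\rangle$ declares $b$ with value false, runs $S$, and returns
$b$. Here $S$ may not print, and it does not see the booleans declared outside
the test. The \emph{comparator} $C$ of a sorted loop has no free boolean
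variables, but it may use the position variables of enclosing loops. The loop
visits the tuples that satisfy $C(\bar x,\bar x)$, in the order given by $C$. It
is skipped if $C$ is not a total order on these tuples.

Every first-order formula is equivalent to a test of linear size without resets
or sorted loops. Indeed, $\exists x\,C$ can be written as
$\langle b:\kw{for}^{\rightarrow}x\ \kw{do}\ \kw{if}\ C\ \kw{then}\
b\leftarrow\kw{true}\ \kw{else}\ \kw{skip}\rangle$. On the other hand, adding a
membership test for any non-regular language makes verification undecidable
(Lemma~\ref{lem:oracle}).

\paragraph{Sorting Depth.} A comparator can itself use sorted loops. The
\emph{sorting depth} of a sorted loop with comparator $C$ and body $S$ is
$\max(1+\mathrm{depth}(C),\mathrm{depth}(S))$. For the other constructs it is
the maximum over their parts, and $0$ if there are none. Thus the programs of
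sorting depth $0$ are the simple for-programs with resets.

\section{Polyregular Functions}
\label{sec:polyregular}

\subsection{String-To-String Interpretations}

Formulas on words use the order on positions and the predicates $x=_La$. The
\emph{size} of a formula, program or interpretation is its number of symbols,
with each letter and each variable counting as one. We write
$[N]=\{1,\dots,N\}$.

\begin{definition}
An \emph{\MSO-interpretation} $F$ from $\Sigma^*$ to $\Gamma^*$ consists of a
finite set $T$ of \emph{tags}, each with an arity and an output letter, a
\emph{domain formula} $\varphi^t_{\kw{dom}}(\bar x)$ for every tag, and an
\emph{order formula} $\varphi^{t,t'}_{\le}(\bar x,\bar x')$ for every pair of
tags. The free variables are position variables, and their number is given by
the arities. If all formulas are first-order, $F$ is an
\emph{\FO-interpretation}. The \emph{arity} of $F$ is the largest arity of a
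tag.
\end{definition}

To compute $F(w)$, take the \emph{elements} $t(\bar x)$ that satisfy their
domain formula, sort them with the order formulas, and replace each by the
letter of its tag. As in \cite{LS25}, the output is empty if the order is not
total. This convention is harmless. Totality is expressed by a sentence of
polynomial size, and adding this sentence to the domain formulas yields an
equivalent interpretation whose order is always total. We call this
\emph{making $F$ total}. The \MSO-interpretations define exactly the polyregular
functions \cite[Theorem~7]{BKL19}.

Our alphabets are finite, and they are listed in every instance of a decision
problem. The symbolic setting of \cite{LS25} reduces to this one: identify all
letters that the triple does not mention, and split every tag that copies a
letter into one tag per letter.

\subsection{Complexity Classes}

Let $\exp(n)=2^n$, and write $f^s$ for the $s$-fold iterate of a function $f$.
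We define
\[
\tow(n)=\exp^n(1),\qquad \wow(n)=\tow^n(1).
\]
Since $\tow$ is strictly increasing and $\tow(r)\geq r$, we have, for $s\ge1$,
\begin{equation}
\label{eq:tow}
\exp^j(\tow^s(n))\le\tow^s(n+j),\qquad \exp^j(r)\le\tow(j+r).
\end{equation}
The usual translation to automata shows that an \MSO{} formula of size $n$ is
recognised by a deterministic automaton, and by a monoid, of size $\tow(O(n))$.

The class $\TOWER_s$ consists of the problems decidable in time $\tow^s(e(n))$
for some elementary function $e$. Hardness refers to elementary reductions.
These classes are closed under complement and under elementary reductions, and
they form a strict hierarchy by the time hierarchy theorem. The class \Ffour{}
consists of the problems decidable in time $\wow(\tow^j(n))$ for some fixed $j$.
Hardness for \Ffour{} refers to reductions that run in time $\tow^j(n)$ for some
fixed $j$ \cite[Section~2.3 and Theorem~4.1]{Sch16}.

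\subsection{Hoare Triple Verification}

We can now state our results. Unless specified otherwise, preconditions and
postconditions are \MSO{} sentences.

\begin{theorem}
\label{thm:interpretations}
Validity of Hoare triples for \MSO-interpretations is $\TOWER_2$-complete, and
is decidable in time $\tow^2(n^{O(1)})$. There is a fixed regular language $L$
such that the problem is already $\TOWER_2$-hard for triples
$\triple{\top}{F}{L}$, where $F$ is an \FO-interpretation of arity $2$ over a
binary input alphabet.
\end{theorem}

Arity $2$ is optimal. In arity $1$, set variables can be pulled back by
substitution, and the problem is in \TOWER. The next theorem says for which
postconditions a small pullback exists in every arity.

\begin{theorem}
\label{thm:dichotomy}
Fix a regular language $L\subseteq\Gamma^*$.
\begin{enumerate}[label=(\roman*)]
\item If every group in the syntactic monoid of $L$ is solvable, then for every
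\MSO-interpretation $F$ of size $n$, the language $F^{-1}(L)$ is defined by an
\MSO{} sentence of size $n^{O(1)}$.
\item Otherwise, there are \FO-interpretations $F_n$ of arity $2$ and size
$O(n)$, with $O(n)$ input letters, such that every deterministic automaton for
$F_n^{-1}(L)$ has at least $\tow^2(n)$ states, and every \MSO{} sentence for it
has size $\Omega(\tow(n))$.
\end{enumerate}
\end{theorem}

\begin{corollary}
There are a fixed \MSO-interpretation $H$ and \FO-interpretations $F_n$ of size
$O(n)$ such that every \MSO-interpretation of $H\circ F_n$ has size at least
$\tow(\Omega(n))$.
\end{corollary}
\begin{proof}
Take $L$ and $F_n$ as in (ii). Let $H$ output one letter if its input is in $L$,
and nothing otherwise. For an interpretation of $H\circ F_n$, the sentence
``the output is nonempty'' has polynomial size and defines $F_n^{-1}(L)$.
\end{proof}

\begin{theorem}
\label{thm:programs}
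Validity of Hoare triples for sorting for-programs is \Ffour-complete. For
every fixed $s\ge0$, its restriction to programs of sorting depth at most $s$
is $\TOWER_{s+1}$-complete. The lower bounds hold when the precondition is
$\top$, the postcondition says that the output is empty, and only pairs of
positions are sorted.
\end{theorem}

\section{From Rulers to Lower Bounds}
\label{sec:lower}

A formula of size $O(n)$ can compare numbers up to $\tow(n)$, if they are
suitably encoded. We use these numbers to name the \emph{levels} of a nested
list of depth $d=\tow(n)$. A small comparator can then arrange pairs of
positions in the order in which $2d$ nested loops would visit them. Multiplying
group elements in this order gains one exponential per level, and so
distinguishes $\tow(d)$ inputs.

\subsection{Alternating Products}

Fix a nontrivial finite group $G$ that is \emph{perfect}, meaning that it is
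generated by its commutators. The alternating groups of degree at least $5$ are
examples. The \emph{left letters} are the pairs $(g_1,g_2)\in G^2$, and the
\emph{right letters} are $1$ and $2$. A \emph{nested word} of depth $0$ is a
letter, and one of depth $d+1$ is a nonempty list of nested words of depth $d$.
For nested words of equal depth, the first over left letters and the second
over right letters, we define their \emph{alternating product} in $G$ by
\[
\langle (g_1,g_2),j\rangle=g_j,\qquad
\big\langle[\bs_1,\dots,\bs_k],[\bt_1,\dots,\bt_\ell]\big\rangle
=\prod_{i=1}^{k}\prod_{j=1}^{\ell}\langle\bs_i,\bt_j\rangle .
\]
This way of interleaving two trees comes from Boja\'nczyk's counterexample to
pebble minimisation \cite[Section~3]{Boj23}. We combine it with the use of
commutators as conjunctions, due to Maurer and Rhodes \cite{MR65} and to
Barrington \cite{Bar89}.

\begin{lemma}
\label{lem:alternating}
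For every $d$, there are $N>\tow(d)$ nested words $\bt_1,\dots,\bt_N$ of depth
$d$ with the following property. For every function $f:[N]\to G$, some nested
word $\bs_f$ of depth $d$ satisfies $\langle\bs_f,\bt_j\rangle=f(j)$ for all
$j$.
\end{lemma}
\begin{proof}
For $d=0$, take the two right letters and $\bs_f=(f(1),f(2))$.

Assume the statement for $d$, and let $\mathcal B$ be the set of nonempty
subsets of $[N]$. Then $|\mathcal B|=2^N-1>\tow(d+1)$. For $B\in\mathcal B$,
let $\bt_B$ be the list of the $\bt_j$ with $j\in B$. Let
$H\subseteq G^{\mathcal B}$ be the set of functions
$B\mapsto\langle\bs,\bt_B\rangle$, where $\bs$ has depth $d+1$. Concatenating
two lists multiplies their functions pointwise, so $H$ is a subgroup of the
finite group $G^{\mathcal B}$. We must show that $H=G^{\mathcal B}$.

For $\mathcal S\subseteq\mathcal B$ and $g\in G$, let $g_{\mathcal S}$ be the
function equal to $g$ on $\mathcal S$ and to $1$ elsewhere. Call $\mathcal S$
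\emph{good} if $g_{\mathcal S}\in H$ for all $g$. Each set
$\mathcal S_j=\{B:j\in B\}$ is good: use the list $[\bs_f]$, where $f$ maps $j$
to $g$ and everything else to $1$. The commutator of $g_{\mathcal S}$ and
$h_{\mathcal S'}$ is $[g,h]_{\mathcal S\cap\mathcal S'}$. Since commutators
generate $G$, good sets are closed under intersection. They are also closed
under difference, because
$g_{\mathcal S\setminus\mathcal S'}=g_{\mathcal S}\cdot
(g^{-1})_{\mathcal S\cap\mathcal S'}$. Therefore every singleton
\[
\{B\}=\bigcap_{j\in B}\mathcal S_j\setminus\bigcup_{j\notin B}\mathcal S_j
\]
is good, and $H=G^{\mathcal B}$.
\end{proof}

\subsection{Rulers}

\begin{definition}
A \emph{ruler of length $d$} consists of words $c_1,\dots,c_d$, a letter $\$$
that occurs in each $c_i$ at the first position and nowhere else, and a formula
or test $\kw{le}(p,q)$. We require that in every word, over any larger
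alphabet, if $c_i$ occurs at position $p$ and $c_j$ occurs at position $q$, then
$\kw{le}(p,q)$ holds if and only if $i\le j$. The size and the sorting depth of
the ruler are those of $\kw{le}$.
\end{definition}

Our first ruler is a variant of a classical construction that goes back to
Stockmeyer \cite{Sto74}.

\begin{lemma}
\label{lem:base}
For every $n$, there is a first-order ruler of length $\tow(n)$ and size
$O(n)$, with $O(n)$ letters. Its formula is computable in time polynomial in
$n$.
\end{lemma}
\begin{proof}
Let $W_0$ be a set of four letters. Given $W_h$, encode each subset of $W_h$ by
concatenating its members, in a fixed order, between two fresh brackets
$(_{h+1}$ and $)_{h+1}$. Let $W_{h+1}$ consist of the encodings of the subsets
of size $|W_h|/2$. For $k\ge2$, the number $\binom{2k}{k}$ is even and at least
$2^k+2$. By induction, $|W_h|$ is even and at least $2\,\tow(h)+2$.

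Let $\kw{sub}_0(p,q)$ say that $p$ and $q$ carry the same letter of $W_0$, and
let
\[
\kw{sub}_{h+1}(p,q):=\forall p'\,\big(\kw{child}_h(p,p')\Rightarrow
\exists q'\,(\kw{child}_h(q,q')\wedge\kw{sub}_h(p',q'))\big).
\]
Here $\kw{child}_h(p,p')$ says that $p<p'$, that $p'$ carries the first letter
of a word of $W_h$, and that $)_{h+1}$ does not occur between $p$ and $p'$. If
$\kw{sub}_h$ tests equality on $W_h$, then $\kw{sub}_{h+1}$ tests inclusion of
encoded subsets, and hence equality on $W_{h+1}$. For the ruler, take the
encodings of a strictly increasing chain of $\tow(n)$ subsets of $W_n$, with
$\kw{le}=\kw{sub}_{n+1}$.
\end{proof}

\paragraph{Records and Cells.} Fix a ruler of length $d$. Take fresh copies of
the left and right letters, and two fresh brackets $\llbracket$ and
$\rrbracket$. The following definitions apply to an arbitrary word. A
\emph{record} is a position $p$ that carries $\llbracket$. Its \emph{contents}
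are the positions $x>p$ such that neither $\llbracket$ nor $\rrbracket$ occurs
in the interval $(p,x]$. For records $p$ and $q$, let $\cell(p,q)$ be the set of
pairs $(x,y)$ such that $x$ carries a left letter and is in the contents of
$p$, and $y$ carries a right letter and is in the contents of $q$. The
\emph{value} of $(x,y)$ is the alternating product of these two letters.

Let $\kw{sep}(z,x,x')$ say that $z$ carries $\$$ and lies between $x$ and $x'$,
in either order. We compare pairs as follows:
\begin{align}
\Delta&:=\forall z\,\big(\kw{sep}(z,y,y')\Rightarrow
 \exists z'\,(\kw{sep}(z',x,x')\wedge\kw{le}(z,z'))\big),\notag\\
(x,y)\preceq(x',y')&:=\kw{if}\ \Delta\ \kw{then}\ x\le x'\ \kw{else}\ y\le y'.
\label{eq:order}
\end{align}
Define $\entry(p,q)\in G$ as the product of the values of the pairs in
$\cell(p,q)$, in the order $\preceq$. If $\preceq$ is not a total order on this
cell, let $\entry(p,q)=1$.

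\begin{lemma}
\label{lem:matrix}
For every $N\le\tow(d)$ and every matrix $\tau:[N]^2\to G$, there are words
$r_1,\dots,r_N$ with the following properties. The letter $\llbracket$ occurs
in each $r_i$ at the first position and nowhere else. In every word, if $r_i$
occurs at $p$ and $r_j$ occurs at $q$, then $\cell(p,q)$ is nonempty and totally
ordered by $\preceq$, and $\entry(p,q)=\tau(i,j)$.
\end{lemma}
\begin{proof}
We flatten nested words by using the ruler for separators. A letter is its own
encoding, and a list of depth $h\in[d]$ is encoded by
\[
\enc([\bs_1,\dots,\bs_k])=\enc(\bs_1)\,c_h\,\enc(\bs_2)\,c_h\cdots
c_h\,\enc(\bs_k).
\]
By Lemma~\ref{lem:alternating}, there are nested words $\bs_i,\bt_j$ of depth
$d$ with $\langle\bs_i,\bt_j\rangle=\tau(i,j)$. Let
$r_i=\llbracket\,\enc(\bs_i)\,\enc(\bt_i)\,\rrbracket$. Then $\cell(p,q)$
consists of the pairs formed by a leaf of $\bs_i$ and a leaf of $\bt_j$.

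For two leaves $x,x'$ of a nested word, let $\delta(x,x')$ be the depth of the
smallest sublist that contains both, with $\delta(x,x)=0$. For $x\neq x'$, this
is the largest $h$ such that a separator $c_h$ lies between them. Hence $\Delta$
holds if and only if $\delta(y,y')\le\delta(x,x')$.

Unfold $\langle\bs_i,\bt_j\rangle$ into a product indexed by pairs of leaves.
Its factors are ordered lexicographically: first by the choice of a child at
depth $d$ on the left, then at depth $d$ on the right, then at depth $d-1$ on
the left, and so on. For two distinct pairs, the first choice on which they
differ is on the left exactly when $\delta(y,y')\le\delta(x,x')$. They are then
ordered as $x$ and $x'$, and otherwise as $y$ and $y'$. This is the order
\eqref{eq:order}, so $\entry(p,q)=\langle\bs_i,\bt_j\rangle$.
\end{proof}

A program can test whether $\entry(p,q)=g$ with one sorted loop over pairs. It
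keeps the current product in a constant number of booleans, which is where
resets are used. This test contains a single copy of $\kw{le}$, so the
construction can be repeated at little cost.

\begin{lemma}
\label{lem:iterate}
For all $n$ and $s$, there is a ruler of length $\tow^{s+1}(n)$, sorting depth
$s$ and size $O(n+s)$. Its test is computable in time polynomial in $n+s$.
\end{lemma}
\begin{proof}
The case $s=0$ is Lemma~\ref{lem:base}. Given a ruler of length $d$, fix
$g\ne1$. Apply Lemma~\ref{lem:matrix} with $N=\tow(d)$, taking $\tau(i,j)=g$ if
$i\le j$ and $\tau(i,j)=1$ otherwise. The words $r_i$, the letter $\llbracket$
and the test $\entry(p,q)=g$ form a ruler of length $\tow(d)$. The sorting depth
grows by one, and the size and the alphabet grow by an additive constant.
\end{proof}

\subsection{Large Pullbacks}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}(ii)]
Take a non-solvable group in the syntactic monoid of $L$. The last term $G$ of
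its derived series is nontrivial and perfect. For every $h\in G$, choose a word
$w_h\in\Gamma^*$ with syntactic image $h$. Fix $g\in G$ different from the
identity $1$ of $G$, and words $u,v$ such that exactly one of $uw_gv$ and
$uw_1v$ is in $L$.

Use the ruler of Lemma~\ref{lem:base}, and let $p$ and $q$ be the first and the
last record of the input. The interpretation $F_n$ outputs $u$, then goes
through $\cell(p,q)$ in the order $\preceq$ and outputs $w_h$ for every pair of
value $h$, and finally outputs $v$. It has one tag of arity $0$ for each
position of $u$ and $v$, and one tag of arity $2$ for each position of each
$w_h$. Its formulas are first-order and have size $O(n)$.

Apply Lemma~\ref{lem:matrix} with $N=\tow^2(n)$, taking $\tau(i,j)=g$ if $i=j$
and $\tau(i,j)=1$ otherwise. For $i\ne j$, exactly one of $r_ir_i$ and $r_jr_i$
is in $F_n^{-1}(L)$. So a deterministic automaton needs $\tow(\tow(n))$ states.
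A sentence of size $\sigma$ yields an automaton with $\tow(O(\sigma))$ states,
and therefore $\sigma=\Omega(\tow(n))$.
\end{proof}

\subsection{Hardness of Verification}

Lemma~\ref{lem:matrix} lets the input describe an arbitrary large matrix, which
we use as the computation table of a Turing machine. As in the method of
Compton and Henson \cite{CH90}, we never have to check that the input is well
formed, because every word describes \emph{some} matrix.

We use the standard encoding of computations by tilings (see, e.g.,
\cite[Section~6.1]{BGG97}), in the following form. For every deterministic
one-tape machine $\mathcal M$, there are a finite set $\Theta$ of tiles,
relations $R_{\rightarrow},R_{\downarrow}\subseteq\Theta^2$, a tile
$\theta_{\kw{acc}}$, and a polynomial-time map from inputs $z$ to words
$\iota_z\in\Theta^+$. Call $\tau:[N]^2\to\Theta$ a \emph{solution} for $z$ if
\begin{itemize}
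\item horizontal neighbours are related by $R_{\rightarrow}$, and vertical
neighbours by $R_{\downarrow}$;
\item the first row has $\iota_z$ as a prefix, and
$\tau(N,N)=\theta_{\kw{acc}}$.
\end{itemize}
If $z$ has a solution, then $\mathcal M$ accepts $z$. If $\mathcal M$ accepts
$z$ in $t\ge 1$ steps, then $z$ has a solution with $N=O(t+|z|)$. (The rows are
configurations between two end markers, and $\theta_{\kw{acc}}$ is the right
marker of an accepting configuration.)

Let $G$ be the alternating group of degree $\max(5,|\Theta|)$, and identify
$\Theta$ with a subset of $G$. The \emph{matrix of a word} with records
$p_1<\dots<p_N$ is $(i,j)\mapsto\entry(p_i,p_j)$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:interpretations}]
Fix a machine $\mathcal M$ that decides a $\TOWER_2$-complete language, such as
the bounded acceptance problem for this class, in time $\tow^2(e(|z|))$ with $e$
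elementary. Given $z$, let $n=e(|z|)+|z|+c$ for a large enough constant $c$, and
use the ruler of Lemma~\ref{lem:base}. Call a word a \emph{witness} if all its
cells are totally ordered and its matrix is a solution for $z$. By
Lemma~\ref{lem:matrix}, a witness exists if and only if $\mathcal M$ accepts
$z$.

Let $u_{p,q}\in G^*$ list the values of $\cell(p,q)$ in the order $\preceq$.
Write $p^+$ for the record that follows $p$, and read a word $u_{\cdot,\cdot}$
as empty if one of its records does not exist. For every pair of records
$(p,q)$, in lexicographic order, the interpretation $F$ outputs the block
\[
\kappa(p,q)\;u_{p,q}\;\#\;u_{p,q^+}\;\#\;u_{p^+,q}\,.
\]
Here $\kappa(p,q)$ is a subset of $G^3$, used as a single letter. It consists of
the triples $(g,g',g'')$ with $g\in\Theta$ such that:
\begin{itemize}
\item $(g,g')\in R_{\rightarrow}$ if $q^+$ exists, and
$(g,g'')\in R_{\downarrow}$ if $p^+$ exists;
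\item $g$ is the $j$-th tile of $\iota_z$ if $p$ is the first record and $q$ is
the $j$-th one, with $j\le|\iota_z|$;
\item $g=\theta_{\kw{acc}}$ if $p$ and $q$ are both the last record.
\end{itemize}
If there are fewer than $|\iota_z|$ records, or if some cell is not totally
ordered, then $F$ outputs nothing.

The letters $\kappa(p,q)$ and $\#$ are indexed by the pair $(p,q)$. The other
letters are indexed by pairs $(x,y)$, and their tag says to which of the three
words they belong. This determines the block, since a position is in the
contents of at most one record. Thus $F$ is an \FO-interpretation of arity $2$,
computable in time polynomial in $n+|z|$.

Consider the nonempty sequences of blocks $\kappa\,u\#u'\#u''$ such that, in
every block, the triple of products of $u,u',u''$ belongs to $\kappa$. Let $L$
be the complement of this language. It is regular and depends only on
$\mathcal M$. We have $F(w)\notin L$ if and only if $w$ is a witness. So
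$\triple{\top}{F}{L}$ is valid if and only if $\mathcal M$ rejects $z$.

To obtain a binary input alphabet, write the $i$-th letter as $10^i$. Restrict
all variables to positions that carry $1$, and test a letter by counting the
zeros that follow. This increases the size polynomially.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:programs}]
For $s=0$, a program can evaluate a first-order sentence, and satisfiability of
such sentences is \TOWER-hard \cite{Sto74,Sch16}.

Let $s\ge1$. Given $\mathcal M$, $z$ and $n$, use the ruler of length
$\tow^s(n)$ and sorting depth $s-1$ from Lemma~\ref{lem:iterate}. The statement
``the matrix of the input is a solution for $z$'' is first-order in the tests
$\entry(p,q)=g$. So a program $P$ of sorting depth $s$, computable in time
polynomial in $n+s+|z|$, prints a letter exactly when this statement holds. If
$P$ prints on some input, then $\mathcal M$ accepts $z$. Conversely, by
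Lemma~\ref{lem:matrix}, $P$ prints on some input if $z$ has a solution with
$N\le\tow^{s+1}(n)$.

If $\mathcal M$ runs in time $\tow^{s+1}(e(|z|))$, take $n=e(|z|)+|z|+c$. If it
runs in time $\wow(\tow^j(|z|))$, take $n=1$ and $s=\tow^j(|z|)+|z|+c$. In both
cases, for a large enough constant $c$, the output of $P$ is always empty if and
only if $\mathcal M$ rejects $z$.
\end{proof}

\section{From Orders to Upper Bounds}
\label{sec:upper}

To decide a triple, it suffices to bound the number of residuals of its set of
counterexamples, since this bounds the length of a shortest one. We therefore
cut the input into a prefix, held by Alice, and a suffix, held by Bob. (For this
view of regularity, see \cite{YBLS26}. Cuts of the input are also central in
\cite{CLO26}.) A tuple of positions then splits into two parts, and a comparator
becomes an order on a Cartesian product.

\subsection{Matrices of Finite Index}

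A \emph{matrix} is now any function $P$ on a product $U\times V$ of two sets,
the inputs of Alice and of Bob. It has \emph{index at most $r$} if it has at most
$r$ distinct rows and at most $r$ distinct columns.

\begin{lemma}
\label{lem:index}
Let $r\ge2$. Applied to matrices of index at most $r$, each of the following
operations yields a matrix of index at most $\exp^2(r)$.
\begin{enumerate}[label=(\alph*)]
\item Combining two matrices entry by entry, with any function.
\item Assembling a matrix from its submatrices, along partitions of $U$ and of
$V$ into at most $r$ parts each.
\item Forming the matrix $(u',v)\mapsto P(u_1,v)\cdots P(u_k,v)$, where $P$ has
values in a monoid of size at most $r$, and the finite sequence
$u_1,\dots,u_k$ depends only on $u'$. The same holds with the players
exchanged.
\end{enumerate}
Moreover, a substitution $(u',v')\mapsto P(f(u'),g(v'))$ does not increase the
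index.
\end{lemma}
\begin{proof}
In (a), a row is determined by two rows, which gives $r^2$ possibilities. In
(b), a row is determined by its part and by at most $r$ rows of submatrices,
which gives $r^{r+1}$. Columns are symmetric. In (c), equal columns remain
equal, so there are at most $r$ distinct columns and therefore at most $r^r$
distinct rows. All these numbers are at most $\exp^2(r)$. The last claim is
immediate.
\end{proof}

Item (c) reflects the familiar cost of one exponential per pebble \cite{GH96}.
It needs the order of the factors to be known to one player. We now allow the
order to depend on both.

\begin{definition}
An \emph{ordered family with $m$ colours} consists of finite sets $A_u$ and
$B_v$, for $u\in U$ and $v\in V$, colourings $\alpha_u:A_u^2\to[m]$ and
$\beta_v:B_v^2\to[m]$, and a set $O\subseteq[m]^2$. On $A_u\times B_v$, we put
\[
(a,b)\preceq(a',b')\iff\big(\alpha_u(a,a'),\beta_v(b,b')\big)\in O .
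\]
We require $\preceq$ to be a total order on $D_{uv}=\{e:e\preceq e\}$, for all
$u$ and $v$. A \emph{labelling} is a matrix $\lambda$ with rows $(u,a)$, columns
$(v,b)$, and values in a finite monoid $M$. It is \emph{$r$-bounded} if its
index, $|M|$, $m$ and $2$ are all at most $r$.
\end{definition}

\begin{theorem}
\label{thm:product}
There is a constant $c$ with the following property. For every ordered family
with $m$ colours and every $r$-bounded labelling $\lambda$, the matrix
\[
(u,v)\mapsto\prod_{e\in D_{uv}}\lambda(e)\qquad\text{(in the order $\preceq$)}
\]
has index at most $\exp^{h}(r)$, where $h=2^{cm}$.
\end{theorem}

The height $h$ depends only on the order. The proof has two steps, which play
the roles of the Merging Lemma and the Domination Lemma of \cite{BKL19}. The
first adapts their argument. The second replaces factorisation forests by an
induction on the number of colours.

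\subsection{Products Along an Order}

A \emph{region} is a choice of subsets $S_{uv}\subseteq D_{uv}$. It is a
\emph{rectangle} if $S_{uv}=I_u\times J_v$ for some sets $I_u\subseteq A_u$ and
$J_v\subseteq B_v$. We will need to give the players extra inputs, on which the
labelling may depend. Formally, any maps $U'\to U$ and $V'\to V$ induce an
ordered family and a region over $U'\times V'$. We say that a region has
\emph{cost at most $h$} if, after any such change of inputs, for every $r$ and
every $r$-bounded labelling, the product over the region has index at most
$\exp^h(r)$. In this subsection, $O(1)$ denotes an absolute constant.

\begin{lemma}[Merging]
\label{lem:merge}
Let $S$ be a rectangle of cost at most $h$, and let $S'$ be a region of cost at
most $h'$ that is disjoint from $S$. Then $S\cup S'$ has cost at most
$h+h'+O(1)$.
\end{lemma}
\begin{proof}
For $e,e'\in A_u\times B_v$, define
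\begin{align*}
\kw{first}(e')&:=\neg\exists e''\in S\ (e''\preceq e'),\\
\kw{next}(e,e')&:=e\preceq e'\wedge
 \neg\exists e''\in S\ (e''\preceq e'\wedge e''\not\preceq e).
\end{align*}
We view these as matrices, where Alice holds the first components of the pairs
and Bob holds the second ones. The matrix of $\preceq$ has index at most $m$.
Since $S$ is a rectangle, a quantifier over $S$ amounts to two applications of
Lemma~\ref{lem:index}(c) in the monoid $(\{0,1\},\vee)$. So both matrices have
index at most $\exp^{O(1)}(r)$.

Let $\mu(e)$ be the product of the $\lambda(e')$ over those $e'\in S'$ that
satisfy $\kw{next}(e,e')$. This is a product over all of $S'$, with the two
components of $e$ as extra inputs, for the labelling that equals $\lambda(e')$
if $\kw{next}(e,e')$ holds and $1$ otherwise. Hence $\mu$ has index at most
$\exp^{h'+O(1)}(r)$. The same holds for the product $\mu_0$ defined with
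$\kw{first}$. Grouping the elements of $S'$ by the last element of $S$ that
precedes them, we get
\[
\prod_{e\in S\cup S'}\lambda(e)=\mu_0\cdot\prod_{e\in S}\lambda(e)\mu(e).
\]
It remains to apply the cost of $S$ to the labelling
$e\mapsto\lambda(e)\mu(e)$.
\end{proof}

A rectangle is a \emph{grid} if every $I_u$ and every $J_v$ carries a total
order such that $a\le a'$ and $b\le b'$ imply $(a,b)\preceq(a',b')$. Its
\emph{weight} is the maximum over $u$ and $v$ of
$|\alpha_u(I_u^2)|+|\beta_v(J_v^2)|$. The weight is at most $2m$.

\begin{lemma}[Cutting]
\label{lem:grid}
In every ordered family, a grid of weight at most $j$ has cost at most $h_j$,
where $h_1=0$ and $h_j=2h_{j-1}+O(1)$.
\end{lemma}
\begin{proof}
If $j=1$, then every set $I_u\times J_v$ is empty and the product is constant.
Let $j\ge2$. A change of inputs turns a grid into a grid of no larger weight, so
it suffices to consider a labelling of the given family.

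Partition $U$ according to whether $I_u$ has zero, one or more elements and, if
it is nonempty, according to the colours of $(\min I_u,\max I_u)$ and
$(\max I_u,\min I_u)$. Partition $V$ in the same way. There are at most $3m^2$
parts on each side. By Lemma~\ref{lem:index}(b), at an additional cost of
$O(1)$, we may restrict to one part on each side. If the sets on one side are
empty, the product is constant. If both sides are singletons, it is a single
label. In the remaining case the corners $(\min I_u,\max J_v)$ and
$(\max I_u,\min J_v)$ are distinct, and their order is the same for all $u$ and
$v$. Exchanging the players if necessary, we assume that
\begin{equation}
\label{eq:corner}
(\min I_u,\max J_v)\prec(\max I_u,\min J_v).
\end{equation}

Let $\gamma$ be the common colour of the pairs $(\min J_v,\max J_v)$. For
$a,a'\in I_u$, write $a\ll a'$ if $(\alpha_u(a',a),\gamma)\notin O$. This
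relation is known to Alice alone, and for every $v$ it means that
\[
(a,\max J_v)\prec(a',\min J_v).
\]
In other words, all of $\{a\}\times J_v$ precedes all of $\{a'\}\times J_v$. By
monotonicity, $a\ll a'$ implies $a<a'$, and $a_0\le a\ll a'\le a_1$ implies
$a_0\ll a_1$.

Cut $I_u$ greedily into consecutive intervals $I_u^1,I_u^2,\dots$. The first one
starts at $a_1=\min I_u$. If $I^i_u$ starts at $a_i$, then the next one starts
at the least $a_{i+1}$ such that $a_i\ll a_{i+1}$, if there is one. We make two
observations.
\begin{enumerate}
\item No two elements of one interval are related by $\ll$. Indeed, $a\ll a'$
inside $I_u^i$ would give $a_i\ll a'$, and so $a'\ge a_{i+1}$. By
\eqref{eq:corner} we have $\min I_u\ll\max I_u$. Hence the colour
$\alpha_u(\max I_u,\min I_u)$ does not occur on any pair from $I_u^i$.
\item If $k\ge i+2$, then all of $I_u^i\times J_v$ precedes all of
$I_u^k\times J_v$. Indeed, for $a\in I^i_u$ and $a'\in I^k_u$ we have
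$a\le a_{i+1}\ll a_{i+2}\le a'$.
\end{enumerate}

Give Alice the number $i$ as an extra input. By the first observation, the sets
$I_u^i\times J_v$ form a grid of weight at most $j-1$, which has cost at most
$h_{j-1}$. Now consider the rectangle
$\big(\bigcup_{i\text{ odd}}I_u^i\big)\times J_v$. By the second observation, a
product over this rectangle is obtained by multiplying the products over
$I_u^1\times J_v$, $I_u^3\times J_v$, and so on, in this order. By
Lemma~\ref{lem:index}(c), it has cost at most $h_{j-1}+2$. The same holds for
the even intervals, and Lemma~\ref{lem:merge} joins the two rectangles.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
For $(\gamma,\gamma')\in O$, let
\[
I_u=\{a:\alpha_u(a,a)=\gamma\},\qquad J_v=\{b:\beta_v(b,b)=\gamma'\}.
\]
These rectangles partition $D$, and there are at most $m^2$ of them. Discard
those that are empty for all $u$ and $v$. In a remaining one, put $a\le a'$ if
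$(\alpha_u(a,a'),\gamma')\in O$. For every $v$ and every $b\in J_v$, this is
equivalent to $(a,b)\preceq(a',b)$, so it is a total order on $I_u$. Order $J_v$
symmetrically. The rectangle is then a grid, and by Lemma~\ref{lem:grid} its
cost is at most $h_{2m}=2^{O(m)}$. Merging the grids one at a time shows that
$D$ has cost at most $m^2(h_{2m}+O(1))=2^{O(m)}$.
\end{proof}

\subsection{Deciding Hoare Triples}

A \emph{query} is a function of a word and of a valuation of some position
variables. Every partition of its variables into two sets defines a matrix:
Alice holds a word with a valuation of the first set, Bob holds a word with a
valuation of the second set, and the entry is the value of the query on the
concatenation. The \emph{index} of the query is the largest index of these
matrices. Renaming, identifying or adding unused variables does not increase
it. An \MSO{} formula of size $n$ has index at most $\tow(O(n))$. A language of
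index $r$ has at most $r$ residuals, so if it is nonempty, it contains a word of
length less than $r$.

\begin{lemma}
\label{lem:loop}
Let $T$ be a set of tags of arity at most $k$. Let $C^{t,t'}(\bar x,\bar x')$ be
boolean queries of index at most $m$ that always define a total order on the
elements $t(\bar x)$ satisfying $C^{t,t}(\bar x,\bar x)$. Let
$\lambda^t(\bar x)$ be queries of index at most $r$, with values in a monoid of
size at most $r$, where $r\ge2$. All these queries may have further variables
as parameters. Then the ordered product of the $\lambda^t(\bar x)$ is a query of
index at most $\exp^{h}(r)$, where $h=2^{O(\ell)}$ and $\ell=|T|^24^km$.
\end{lemma}
\begin{proof}
Fix a partition of the parameters. For an input $u$ of Alice, let $A_u$ consist
of the pairs formed by a tag and a partial valuation of its variables in her
word. Colour $(a,a')$ by the two tags $t,t'$, the two domains, and the row that
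$u,a,a'$ determine in the corresponding matrix of $C^{t,t'}$. This uses at most
$\ell$ colours. Do the same for Bob, with columns. Let $O$ accept a pair of
colours if the tags agree, the domains are complementary, and the entry of
$C^{t,t'}$ is true. Then $D_{uv}$ is the set of elements, with the given order.

Label $(a,b)$ by the value of $\lambda^t$ if the tags agree and the domains are
complementary, and by $1$ otherwise. This labelling is $\ell r$-bounded, and
$\ell r\le\exp^\ell(r)$. We conclude by Theorem~\ref{thm:product}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:interpretations}]
Let $\triple{\varphi}{F}{\psi}$ have size $n$. Make $F$ total, and add the
domain formulas to the order formulas. Label every element by the image of its
output letter in a monoid that recognises $\psi$. Lemma~\ref{lem:loop} applies
with $\ell$ and $r$ at most $\tow(n^{O(1)})$. By \eqref{eq:tow}, the language
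$\{w:w\models\varphi,\ F(w)\not\models\psi\}$ has index at most
$\tow^2(n^{O(1)})$. We test all words shorter than this bound. The time is
elementary in the bound, and hence is again $\tow^2(n^{O(1)})$.
\end{proof}

The same bound holds for the set interpretations of \cite{CLO26}, whose elements
are colourings of the input. One only has to take for $A_u$ and $B_v$ the
colourings of the prefix and of the suffix.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:programs}]
Let the triple have size $n$, and rename its boolean variables apart. Let $Q$ be
the set of states of a deterministic automaton for the postcondition. Let $M$ be
the monoid of all maps from $\{0,1\}^n\times Q$ to itself, so that
$|M|\le\tow(O(n))$. A statement is a query with values in $M$, which describes
how it updates the booleans and how its output moves the automaton. A test is a
query whose values are maps from $\{0,1\}^n$ to $\{0,1\}$.

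Atomic statements and tests have index at most $2$. A construct other than a
loop combines its parts entry by entry. A plain loop is an instance of
Lemma~\ref{lem:loop} with $|T|=k=1$ and $m=2$. So each of these constructs adds
$O(1)$ exponentials to the maximum of $|M|$ and the indices of its parts. In
sorting depth $0$, the index is thus at most $\tow(O(n))$.

Now suppose that all comparators in a statement or test have index at most $B$,
where $B\ge|M|$. Conjoin each comparator with the condition that it defines a
total order. This takes $O(n)$ quantifiers, each of which is a plain loop in the
monoid $(\{0,1\},\vee)$, so the index becomes at most $\exp^{O(n)}(B)$. By
Lemma~\ref{lem:loop}, each sorted loop adds at most $\exp^{O(n)}(B)$
exponentials. There are at most $n$ constructs, so by \eqref{eq:tow} the index
is at most $\tow(\exp^{O(n)}(B))$.

By induction on $s$ and \eqref{eq:tow}, statements and tests of sorting depth at
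most $s$ have index at most $\tow^{s+1}(c(s+1)n)$, for an absolute constant $c$.
Exhaustive search for a counterexample therefore takes time
$\tow^{s+1}(O((s+1)n))$. For fixed $s$, this is in $\TOWER_{s+1}$. In general
$s\le n$, and the time is at most $\wow(O(n^2))$.
\end{proof}

\subsection{Small Pullbacks}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}(i)]
Straubing, Th\'erien and Thomas \cite{STT95} proved that a regular language
whose syntactic monoid has only solvable groups is definable in first-order
logic with modular quantifiers. These say that the number of positions
satisfying a formula is $\rho$ modulo $q$. Fix such a sentence for $L$, and make
$F$ total. As in the na\"ive pullback of \cite{LS25}, replace each variable by a
tag and a tuple, with one case for each tag. The atomic formulas are translated
using $F$, and an ordinary quantifier multiplies the size by $n^{O(1)}$. Since
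the sentence is fixed, it suffices to obtain the same factor for a modular
quantifier.

We first count, modulo $q$, the tuples satisfying a formula
$\chi(x_1,\dots,x_k)$ with $k\ge1$. Let $Z_1,\dots,Z_k$ range over maps from
positions to $\mathbb Z/q\mathbb Z$, each represented by $q$ set variables. The
sum of such a map is computed by a fixed automaton, so it is expressed by a
formula of constant size. Let $\xi_k$ say that $Z_k(x_k)$ is $1$ if $\chi$ holds
and $0$ otherwise. For $1\le i<k$, let
\[
\xi_i:=\exists Z_{i+1}\,\Big((\forall x_{i+1}\,\xi_{i+1})\wedge
Z_i(x_i)=\sum_xZ_{i+1}(x)\Big).
\]
Then $\xi_i$ says that $Z_i(x_i)$ is the number, modulo $q$, of extensions of
$x_1,\dots,x_i$ that satisfy $\chi$. So the total count is $\rho$ if and only if
$\exists Z_1((\forall x_1\,\xi_1)\wedge\sum_xZ_1(x)=\rho)$. This formula has size
$O(|\chi|+k)$.

It remains to add the counts of the at most $n$ tags. Split the tags into two
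halves, take a disjunction over the $q$ possible sums of the first half, and
recurse. This multiplies the size by
$O((2q)^{\lceil\log_2n\rceil})=n^{O(1)}$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For-programs with resets and \MSO-interpretations define the same functions, yet
their verification problems are separated by a whole application of the tower
function. Each further level of sorting inside a comparator adds another one.

\paragraph{Solver Integration.} A tool that accepts arbitrary interpretations
and arbitrary regular postconditions cannot produce its \MSO{} queries in
elementary time. There are two ways around this. One can fix a solvable
postcondition, as in Theorem~\ref{thm:dichotomy}(i). One can also keep the loop
structure of the source program, since programs of sorting depth $0$ stay in
\TOWER.

\paragraph{Fixed Postconditions.} Theorem~\ref{thm:dichotomy} classifies
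postconditions by the size of their pullbacks, while
Theorem~\ref{thm:interpretations} proves hardness for one particular
postcondition. We do not know whether verification is $\TOWER_2$-hard for every
non-solvable one. The word problem of the alternating group of degree $5$ is a
natural test case.

\paragraph{Comparators as Automata.} The height in Theorem~\ref{thm:product} is
exponential in the number of colours, because each cut is followed by a merge.
It would be interesting to know whether a polynomial height suffices. This would
sharpen the bounds for comparators given by automata or monoids.

\appendix
\section{Appendix}

\begin{lemma}
\label{lem:noreset}
For sorting for-programs without resets, of any sorting depth, validity of
Hoare triples with first-order conditions is in \TOWER.
\end{lemma}
\begin{proof}
We follow the compilation of \cite[Section~5]{LS25}. Let the program have size
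$n$. By induction, we build a first-order formula for every test and every
valuation of the booleans in scope. We also build, for every statement and every
two such valuations, a formula saying that the statement transforms the first
into the second. Only loops need an argument. The booleans declared outside a
loop can only become true, so at most $n$ iterations change them. The formula
first checks whether the loop is skipped. If not, it guesses these iterations
and the valuations between them, checks their effect, and checks that the other
iterations change nothing. It compares iterations with the formula of the
comparator. Restricting it to the iterations before a given tuple describes the
valuation at the start of that iteration.

We obtain an \FO-interpretation whose tags are the print instructions, with the
variables of the enclosing loops as arguments. The domain formula says that the
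instruction is reached. Two elements are compared at the outermost common loop
on which they differ, and by their place in the source code if there is none.
Each construct multiplies the size of the formulas by at most $2^{O(n^2)}$, so
the interpretation has elementary size. The first-order pullback of
\cite[Section~3.4]{LS25} then reduces the triple to unsatisfiability of a
first-order sentence.
\end{proof}

Lopez and Stefa\'nski show that verification is undecidable for programs that
can test two words for equality. The same holds for every non-regular test. For
a language $K$, consider the new test ``the word printed by $S$ belongs to
$K$'', where $S$ sees no outer booleans and its output is not added to that of
the program. The proof uses residuals of $K$ as data values, an idea from
\cite{ZKL17}; see also \cite{BKSZ20}.

\begin{lemma}
\label{lem:oracle}
Validity of Hoare triples for sorting for-programs extended with tests for $K$
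is decidable if and only if $K$ is regular. Undecidability holds without resets
or sorted loops, and for first-order conditions.
\end{lemma}
\begin{proof}
If $K$ is regular, store the state of its automaton in booleans, replace the
print instructions of $S$ by transitions, and apply Theorem~\ref{thm:programs}.

Suppose that $K$ is not regular. Using fresh delimiters, we read the input as a
list of suffixes followed by a list of records. Each record holds a word, its
\emph{key}, and a list of pairs formed by a word and a tile. Two words $u,u'$
\emph{match} if $uv\in K\Leftrightarrow u'v\in K$ for every listed suffix $v$. A
program can test this with plain loops and tests for $K$. Let $\entry(p,q)$ be
the tile in the first pair of record $p$ whose word matches the key of record
$q$, and a default tile if there is no such pair.

Every matrix $\tau:[N]^2\to\Theta$ arises in this way. Indeed, choose words
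$u_1,\dots,u_N$ with distinct residuals, and list a separating suffix for every
two of them. Give record $i$ the key $u_i$ and the pairs $(u_j,\tau(i,j))$. Now
consider the program that prints a letter exactly when the matrix of its input
is a solution for $z$. Its output is always empty if and only if $\mathcal M$
does not accept $z$. It remains to take a machine $\mathcal M$ whose language is
undecidable.
\end{proof}

\end{document}
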